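# Finite-Step Convergence of Online Direct Preference Optimization with Sequential Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

The speed of Direct Preference Optimization (DPO) depends on how response pairs are sampled. To our knowledge, the best rate proved for exact gradient descent is the **quadratic** rate of Shi, Zhou and Du, which covers tabular policies and rewards in $[0,1]$. We improve it to **finite termination**. Our sampler compares each pair repeatedly until a simple stopping rule fires. It never sees the reward and leaves the DPO loss unchanged. Exact gradient descent then reaches the optimal policy in **one step** for tabular policies, for all rewards and initializations. For log-linear policies in dimension $d$ it needs at most $d$ steps, which is optimal in the worst case. With at most $k$ labels per pair, the optimal one-step order of convergence is $k+1$. Even a sampler that sees only the policy and the step number can terminate in two steps. With sampled binary labels and rewards in $[0,1]$, one step of our method is asymptotically within a factor $1.7$ of the minimax squared error. For general policies, its on-policy version follows the true policy gradient exactly.

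## 1 Introduction

Reinforcement learning from human feedback (RLHF) aligns a language model by maximizing a KL-regularized reward that is observed only through comparisons. DPO (Rafailov et al., 2023) replaces this task with a logistic loss on the policy itself. In online DPO the learner also decides which pairs are labeled.

Shi, Zhou and Du (2024) showed that this decision changes the convergence rate of gradient descent. For tabular policies and rewards in $[0,1]$, uniform sampling has error at most $0.588^T$ after $T$ steps, while their policy-dependent sampler `DPO-Mix-P` has error at most $0.611^{2^T-1}$. That sampler divides the gradient of each pair by the slope of a *tangent* to the sigmoid, which leaves a second-order remainder. The same remainder appears in later analyses of general policies (Feng et al., 2025; Shi et al., 2025).

Dividing by the slope of the *secant* between the current and true reward gaps would leave no remainder. This slope depends on the unknown reward. Our main observation is that its reciprocal is the mean of a stopping time that the learner can run on binary labels.

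**Contributions.**

- **Finite termination.** Our sampler `DPO-Seq` converges in one step for tabular policies and in at most $d$ steps for log-linear policies. Neither result restricts the rewards or the initialization, and no sampler can improve the bound $d$. See Theorems 1 and 2.
- **Optimal rates with fewer labels.** `DPO-Seq` needs repeated independent labels of a pair. With at most $k$ labels, we attain order $k+1$ and prove that this order is optimal. With no repeated labels, which is the access used by `DPO-Mix-P`, two steps suffice and one does not. See Theorems 3–5.
- **Noisy gradients.** `DPO-Seq` reaches the noise level in one step, whereas uniform sampling needs logarithmically many. When every label is counted, this step is nearly minimax optimal. See Theorems 6 and 7.
- **General policies.** For any differentiable policy class, the on-policy `DPO-Seq` update is exactly proportional to the gradient of the RLHF objective. See Section 5.

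## 2 Related Work

**Convergence of DPO.** The closest work is Shi, Zhou and Du (2024), whose optimization model and error measure we adopt. They leave open both log-linear policies and a lower bound for uniform sampling with noisy gradients. Kim et al. (2026) prove fast convergence of on-policy DPO and give a two-round method based on optimal design. They count rounds of data collection and refitting, whereas we count gradient steps.

**Aligning DPO with policy gradient.** Feng et al. (2025, Theorem 4.1) show that their sampler T-PILAF aligns the DPO gradient with the policy gradient up to a second-order error. Shi et al. (2025) bound this error and note that it can be large when rewards are large or poorly fitted. Our sampler removes it. REBEL (Gao et al., 2024) regresses on reward differences, but observes numerical rewards.

**Repeated sampling.** Inverse binomial sampling gives unbiased estimators of log-probabilities and log-odds (DeGroot, 1959; van Opheusden et al., 2020; Mendo, 2024), and it motivated our stopping rule. Such an estimator could be inserted into a squared loss. We obtain the same expected gradient from the sampler alone, with every label entering the ordinary DPO loss at equal weight. Zhang and Ying (2025) approximately invert the preference link using repeated queries. For binary rewards, Davis and Recht (2025) relate sampling schemes to transformations of the success probability.

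**Classical tools.** Reciprocal-eigenvalue step sizes come from Richardson iteration (Young, 1953). Theorem 2 uses the chain construction of Nesterov (2004). Theorems 3 and 4 follow the inverse-series approach to iterations of high order (Traub, 1964). The minimax rate for Bradley–Terry estimation is known (Hajek et al., 2014; Shah et al., 2016). The new point in Theorem 7 is that one gradient step attains it.

## 3 Preliminaries

**Notations.** We write $\sigma(t)=1/(1+e^{-t})$, so that $\sigma'=\sigma(1-\sigma)\le 1/4$. The $i$-th standard basis vector is $\mathbb 1_i$. The operator $\mathsf{sg}$ treats its argument as a constant under differentiation.

### 3.1 Bandit Learning

There are finite sets $\mathcal X$ of prompts and $\mathcal Y$ of responses, with $A=|\mathcal Y|\ge2$, and a reward $r:\mathcal X\times\mathcal Y\to\mathbb R$. All policies have full support. Given a prompt distribution $\rho$, a reference policy $\pi_{\rm ref}$ and $\beta>0$, the RLHF objective is

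$$V(\theta)=\mathbb E_{x\sim\rho,\,y\sim\pi_\theta(\cdot|x)}\big[r(x,y)-\hat r_\theta(x,y)\big],\qquad \hat r_\theta(x,y):=\beta\log\frac{\pi_\theta(y|x)}{\pi_{\rm ref}(y|x)} .$$

A *tabular* policy has a single prompt, which we omit, and $\pi_\theta(y)\propto e^{\theta_y}$. A *log-linear* policy is $\pi_\theta(y|x)\propto\pi_{\rm ref}(y|x)e^{\theta^\top\phi(x,y)}$, with known features $\phi(x,y)\in\mathbb R^d$.

### 3.2 Learning from Human Feedback

For a pair $e=(x,y,y')$, define

$$a=r(x,y)-r(x,y'),\qquad b=\hat r_\theta(x,y)-\hat r_\theta(x,y'),\qquad p=\sigma(a),\qquad q=\sigma(b),$$

$$\delta=a-b,\qquad \Delta=p-q,\qquad D(\theta)=\max_e|\delta(e;\theta)| .$$

If $D(\theta)=0$, then $\pi_\theta$ is the optimal policy $\pi^\star\propto\pi_{\rm ref}\,e^{r/\beta}$.

In the Bradley–Terry model, each query of $e$ returns an independent label $Z\sim\mathrm{Ber}(p)$. The DPO loss of this label and its gradient are

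$$\ell(Z,e;\theta)=-Z\log\sigma(b)-(1-Z)\log\sigma(-b),\qquad \nabla\ell=-(Z-q)\nabla b .$$

**Definition 1 (Exact DPO).** Given base weights $\mu(e)\ge0$ and a sampler that assigns a multiplicity $w(e)$ to each pair, let

$$\mathcal L(\theta)=\sum_e\mathsf{sg}\big(\mu(e)w(e)\big)\,\mathbb E\,\ell(Z,e;\theta).$$

The update is $\theta^{(t+1)}=\theta^{(t)}-\eta_t\nabla\mathcal L(\theta^{(t)})$, where

$$\nabla\mathcal L(\theta)=-\sum_e\mu(e)\,w(e)\,\Delta(e;\theta)\,\nabla b(e;\theta).\tag{1}$$

In the tabular case, $w$ is the product $\alpha\pi^{\mathsf s}$ of Shi, Zhou and Du (2024), summed over mixture components. Their samplers `DPO-Unif`, `DPO-Mix-R` and `DPO-Mix-P` have $w=4$, $w=1/\sigma'(a)$ and $w=1/\sigma'(b)$, respectively. We also use their noise model.

**Definition 2 (Empirical DPO).** Tabular DPO with noise scale $\nu$ replaces the gradient by $\nabla\mathcal L(\theta^{(t)})+\beta A\,\xi^{(t)}$. Each coordinate of $\xi^{(t)}$ is centered and sub-Gaussian with variance proxy $\nu^2$. We use only the bound $\mathbb E[(\xi^{(t)}_y)^2]\le\nu^2$.

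Our question is:

> ***How few gradient steps can bring $D(\theta)$ to zero when the sampler does not know the reward?***

Define the *secant multiplicity* $w^{\rm sec}=\delta/\Delta>0$, with value $1/\sigma'(b)$ when $\delta=0$. We study three samplers that realize or approximate it.

**Definition 3 (Sequential sampler).** A *run* of `DPO-Seq` on a pair $e$ first draws $U\sim\mathrm{Uniform}[0,1]$. Then, for $i=1,2,\dots$:

1. Query a label $Z_i$ and add it to the training batch.
2. With probability $U$, set $B_i=Z_i$. Otherwise draw an independent $B_i\sim\mathrm{Ber}(q)$.
3. Stop if $i\ge2$ and $(B_{i-1},B_i)=(1,0)$.

Let $N$ be the number of labels collected. The multiplicity is $w=\mathbb E N$.

**Remark 1.** The bits $B_i$ only decide when to stop. Since the event $\{N\ge i\}$ is independent of $Z_i$, Wald's identity gives

$$\mathbb E\sum_{i\le N}\nabla\ell(Z_i,e;\theta)=\mathbb EN\cdot\mathbb E\nabla\ell(Z,e;\theta).$$

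Thus (1) with $w=\mathbb EN$ is the expected gradient of the collected batch.

**Definition 4 (Taylor sampler).** `DPO-Taylor-k` queries $k$ labels of a pair and trains on $Z_k$ with weight

$$W=\sum_{i=1}^k\frac1i\left(\frac{(-1)^{i-1}}{q^i}+\frac1{(1-q)^i}\right)\prod_{j<i}(Z_j-q).$$

Its multiplicity is $w=\mathbb EW$. The case $k=1$ is `DPO-Mix-P`. For larger $k$, negative weights are allowed.

**Definition 5 (Probing sampler).** Tabular `DPO-Probe` starts at $\pi_{\rm ref}$ and fixes a response $y_0$. Its first step uses $w=A$ on pairs containing $y_0$ and $w=0$ on all others. Its second step uses the secant multiplicities of the surrogate reward

$$\tilde r(y_0)=0,\qquad \tilde r(y)=\sigma^{-1}\!\left(\tfrac12+\beta\big(\theta^{(1)}_y-\theta^{(0)}_y\big)\right)\quad(y\ne y_0).$$

This sampler never looks at a label.

## 4 Main Results

We first treat exact gradients and then noisy ones. The results use the following conditions.

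**Condition 1 (Tabular).** The policy is tabular, $\mu$ gives weight $1$ to each unordered pair of distinct responses, and $\eta=1/(\beta^2A)$.

**Condition 2 (Bounded rewards and reference start).** Rewards lie in $[0,1]$, and $\pi_{\theta^{(0)}}=\pi_{\rm ref}$.

**Condition 3 (Log-linear).** The policy is log-linear. With $\psi(e)=\phi(x,y)-\phi(x,y')$, some $\theta^\star$ satisfies $a(e)=\beta\psi(e)^\top\theta^\star$ for all $e$. The weights $\mu$ are fixed, and every $\psi(e)$ lies in the range of $\Sigma=\sum_e\mu(e)\psi(e)\psi(e)^\top$.

Conditions 1 and 2 together are the setting of Shi, Zhou and Du (2024). The range requirement in Condition 3 can be met with $\mu$ supported on at most $d$ pairs, however large $\mathcal Y$ is.

### 4.1 For Exact DPO

Given $U$, the bits $B_i$ are independent with mean $m=q+U(p-q)$. Waiting for a $1$ and then for a $0$ takes $1/m+1/(1-m)$ rounds on average. This is the derivative of $\sigma^{-1}$ at $m$. Averaging over $U$ integrates that derivative from $q$ to $p$, which gives the secant multiplicity. Appendix A.1 contains the proof and the variance computation.

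**Lemma 1 (Exact linearization).** *For all $p,q\in(0,1)$, a run of `DPO-Seq` satisfies $\mathbb EN=w^{\rm sec}$. Moreover, $S=\sum_{i\le N}(Z_i-q)$ satisfies*

$$\mathbb ES=\delta,\qquad \operatorname{Var}S\le4\cosh\delta-2 .$$

*If $q=1/2$ and $|a|\le1$, then $\mathbb EN\le4.33$ and $\operatorname{Var}S\le1.54$.*

By Lemma 1, the sigmoid disappears from (1). For log-linear policies the update becomes affine, and each step can remove one eigenspace of $\Sigma$. The tabular case has only one positive eigenvalue. See Appendix A.2.

**Theorem 1 (Upper bound of `DPO-Seq`).**

*(a) Under Condition 1, for every $r\in\mathbb R^A$ and every initialization,*

$$\delta(y,y';\theta^{(T)})=0\qquad\text{for all }y,y'\in\mathcal Y\text{ and }T\ge1 .$$

*(b) Under Condition 3, let $\lambda_1,\dots,\lambda_K$ be the distinct positive eigenvalues of $\Sigma$, so that $K\le d$. With $\eta_t=1/(\beta^2\lambda_{t+1})$, we have $D(\theta^{(K)})=0$ for every $\theta^\star$ and every initialization.*

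The dependence on $d$ is necessary. When the features form a chain, each gradient step can reach only one new coordinate. See Appendix A.3.

**Theorem 2 (Lower bound for log-linear policies).** *For each $d$ there is an instance satisfying Conditions 2 and 3 on which exact DPO has*

$$D(\theta^{(T)})\ge\frac1{T+1}\qquad\text{for all }T<d .$$

*This holds for all base weights, multiplicities and learning rates, even if they depend on the reward and on the entire history.*

We next limit the number of labels per pair. For `DPO-Taylor-k`, the product $w\Delta$ is the degree-$k$ Taylor polynomial of $\delta=\sigma^{-1}(p)-\sigma^{-1}(q)$ at $p=q$. Only its remainder survives an update. See Appendix A.4.

**Theorem 3 (Upper bound of `DPO-Taylor-k`).** *Assume Condition 1 and rewards in $[0,1]$. For $k\ge1$, if $D(\theta^{(t)})\le1/6$, then $D(\theta^{(t+1)})\le D(\theta^{(t)})^{k+1}$. If Condition 2 holds and $k\ge2$, then*

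$$D(\theta^{(T)})\le0.56^{(k+1)^T}\qquad\text{for all }T\ge1 .$$

*For $k=2$, all weights along this trajectory are nonnegative.*

Cubic convergence is therefore available from rejection sampling with one screening label.

For the converse, a *$k$-label rule* queries $k$ labels of each pair $e$ and adds $\sum_e g_e(Z_1,\dots,Z_k)\nabla b(e;\theta)$ to $\theta$. The real functions $g_e$ may depend on $\theta$ and $t$, but not on $r$. Let $\theta^+$ denote the expected result. The expected coefficients are polynomials of degree at most $k$ in $p$, and such a polynomial cannot match $\sigma^{-1}$ to a higher order at $q\ne1/2$. See Appendix A.5.

**Theorem 4 (Lower bound of $k$-label rules).** *Consider tabular policies and any $k$-label rule with $k\ge1$.*

*(a) At every $\theta$ for which the values $\hat r_\theta(y)$ are distinct,*

$$\limsup_{r\to\hat r_\theta,\ D(\theta)>0}\ \frac{D(\theta^+)}{D(\theta)^{k+1}}>0 .$$

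*(b) If $\pi_\theta=\pi_{\rm ref}$, then $D(\theta^+)>0$ for some $r\in[0,1]^A$.*

Part (a) limits one-step bounds that hold uniformly over nearby rewards. A sampler with a known starting point can do better along its own trajectory, because its first update can record the reward in the parameter. See Appendix A.6.

**Theorem 5 (Upper bound of `DPO-Probe`).** *Under Condition 1, `DPO-Probe` has $D(\theta^{(2)})=0$ for every $r\in\mathbb R^A$. Under Condition 3, there is a sampler that sees only past parameters and has $D=0$ after at most $d+1$ steps.*

**Remark 2.** Theorem 5 improves the quadratic rate without any additional access to labels, and its two steps are optimal by Theorem 4(b). It does rely on decoding the reward from a realizable linear model. Lemma 1 needs no such structure.

### 4.2 For Empirical DPO

Shi, Zhou and Du (2024) obtain root-mean-square error $14\nu$ after $\lfloor\log(1/\nu)\rfloor$ steps of their mixed samplers, provided that $\nu<1/576$. Each step of `DPO-Seq` erases all earlier error, so only the latest noise remains. We also give the lower bound for uniform sampling that they left open. See Appendix B.1.

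**Theorem 6 (Additive noise).**

*(a) Under Condition 1, for all rewards, initializations and $\nu>0$, empirical `DPO-Seq` satisfies*

$$\sqrt{\mathbb E\,\delta(y,y';\theta^{(T)})^2}\le2\nu\qquad\text{for all }y,y'\text{ and }T\ge1 .$$

*(b) Let $A=2$, $r=(c,0)$, $\pi_{\theta^{(0)}}=\pi_{\rm ref}$ and $\eta\in(0,2/(\beta^2A)]$. For all but countably many $c\in(0,1]$ there is $\gamma>0$, independent of the noise, such that empirical `DPO-Unif` satisfies*

$$\sqrt{\mathbb E\,D(\theta^{(T)})^2}\ge c\gamma^T-4\nu T .$$

*It therefore needs $\Omega(\log(1/\nu))$ steps to reach error $O(\nu)$.*

Additive noise does not account for the cost of repeated queries, so we now count every label. The upper bound below follows from the variance in Lemma 1. The lower bound uses the van Trees argument (Gill and Levit, 1995). See Appendix B.2.

**Theorem 7 (Sampled labels).** *Assume Conditions 1 and 2. Perform $n$ independent runs of `DPO-Seq` on each pair, and take one step using $1/n$ times the sum of all label gradients. The expected number of labels is at most $L=4.33\,n\binom A2$, and*

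$$\max_{y,y'}\ \mathbb E\,\delta(y,y';\theta^{(1)})^2\le\frac{6.7\,(A-1)}{L}.$$

*Conversely, suppose an adaptive algorithm outputs $\hat\theta$ using at most $L$ labels in expectation for every $r\in[0,1]^A$. Then*

$$\sup_{r\in[0,1]^A}\ \max_{y,y'}\ \mathbb E\,\delta(y,y';\hat\theta)^2\ge\frac{4(A-1)}{L+80(A-1)} .$$

The ratio of the two bounds is at most $1.675\,(1+37/(nA))$.

## 5 Implications for Practical DPO

**General policies.** Lemma 1 concerns a single pair, so it applies to every differentiable parametrization. The next result does not require $\pi^\star$ to be representable. Its proof is in Appendix C.

**Theorem 8 (Exact gradient alignment).** *For any differentiable policy class, `DPO-Seq` satisfies*

$$\nabla\mathcal L(\theta)=\nabla\ \frac12\sum_e\mathsf{sg}(\mu(e))\,\delta(e;\theta)^2 .$$

*With on-policy base weights $\mu(x,y,y')=\rho(x)\pi_\theta(y|x)\pi_\theta(y'|x)$ on ordered pairs,*

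$$\nabla\mathcal L(\theta)=-2\beta\,\nabla V(\theta).$$

Exact on-policy `DPO-Seq` thus has the same iterates as policy gradient on the true reward, after rescaling the learning rate. Its fixed points are exactly the stationary points of $V$. This matters under misspecification, where $\delta$ stays away from zero and the second-order error of T-PILAF need not vanish.

**Implementation.** A run needs the two responses, the number $q$ and a few coin flips. Its total gradient is $-S\nabla b$, so one backward pass serves all its labels. By the mean value theorem, $\mathbb EN=1/\sigma'(\zeta)$ for some $\zeta$ between $a$ and $b$. Near the optimum this agrees with the multiplicity of `DPO-Mix-P`.

**Comparison with existing samplers.** The table lists guarantees under Conditions 1 and 2. The first three rows are due to Shi, Zhou and Du (2024).

| Sampler | Information used by the sampler | Bound on $D(\theta^{(T)})$ |
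|---|---|---|
| `DPO-Unif` | none | $0.588^T$ |
| `DPO-Mix-R` | true reward | $0.5^{2^T-1}$ |
| `DPO-Mix-P` | policy | $0.611^{2^T-1}$ |
| `DPO-Taylor-k`, $k\ge2$ | policy, $k-1$ screening labels | $0.56^{(k+1)^T}$ for $T\ge1$ |
| `DPO-Probe` | policy, step number | $0$ for $T\ge2$ |
| `DPO-Seq` | policy, labels of the current run | $0$ for $T\ge1$ |

## 6 Conclusion

A stopping rule on binary labels turns the expected DPO gradient into the gradient of a squared reward error. This replaces quadratic convergence by finite termination, with an optimal number of steps for tabular and log-linear policies.

The results have four limitations. 1) `DPO-Seq` needs independent labels of the same pair, which a single deterministic annotator cannot provide. 2) Large reward gaps do not increase the number of exact steps, but the run length and variance can be exponential in them. 3) Theorem 1(b) uses the spectrum of $\Sigma$, and we have not analyzed that step-size schedule under noise. 4) We report no experiments.

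# Appendix

## A Proofs for Exact DPO

### A.1 Lemma 1: Exact Linearization

**Mean.** Condition on $U=u$. The pairs $(Z_i,B_i)$ are i.i.d., and $\mathbb P(B_i=1)=m:=q+u\Delta$. Split the run into two stages. The first ends at the first $B_i=1$, and the second ends at the next $B_i=0$. Given $u$, the stages are independent, and their lengths are geometric with means $1/m$ and $1/(1-m)$. Since $m$ lies between $p$ and $q$, every moment of $N$ is bounded uniformly in $u$. For $\Delta\ne0$,

$$w=\mathbb EN=\int_0^1\frac{du}{m(1-m)}=\frac1\Delta\int_q^p\frac{dm}{m(1-m)}=\frac\delta\Delta .$$

For $\Delta=0$, the first integral equals $1/\sigma'(b)$. Since $\{N\ge i\}$ is independent of $Z_i$,

$$\mathbb ES=\sum_{i\ge1}\mathbb P(N\ge i)\,\Delta=w\Delta=\delta .$$

**Variance.** Let $v=p(1-p)$ and $X=Z_1-q$, and write $\mathbb E_u$ for expectation given $U=u$. The conditional covariance of $Z_1$ and $B_1$ is $uv$, so

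$$\mathbb E_uX^2=v+\Delta^2,\qquad \mathbb E_u[X(1-B_1)]=\Delta(1-m)-uv .$$

Let $S_1,S_2$ be the contributions of the two stages to $S$. Their conditional means are $\Delta/m$ and $\Delta/(1-m)$. Given $u$, the variable $S_1$ has the law of $X+(1-B_1)S_1'$, where $S_1'$ is an independent copy of $S_1$. Hence

$$m\,\mathbb E_uS_1^2=v+\Delta^2+2\big(\Delta(1-m)-uv\big)\frac\Delta m .$$

Substituting $u\Delta=m-q$ gives the first formula below. Exchanging the roles of $0$ and $1$ gives the second:

$$\mathbb E_uS_1^2=-\frac{v+\Delta^2}{m}+\frac{2(\Delta^2+vq)}{m^2},\qquad
\mathbb E_uS_2^2=-\frac{v+\Delta^2}{1-m}+\frac{2(\Delta^2+v(1-q))}{(1-m)^2}.$$

Add the cross term $2\Delta^2/(m(1-m))$ and integrate over $u$, using

$$\int_0^1\frac{du}{m^2}=\frac1{pq},\qquad\int_0^1\frac{du}{(1-m)^2}=\frac1{(1-p)(1-q)} .$$

The result is

$$\mathbb ES^2=2+(\Delta^2-v)w+2\Delta^2\left(\frac1{pq}+\frac1{(1-p)(1-q)}\right).$$

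From $e^\delta=\frac{p(1-q)}{q(1-p)}$ we get

$$p-q=q(1-p)(e^\delta-1)=p(1-q)(1-e^{-\delta}).\tag{2}$$

Thus $\Delta^2=2pq(1-p)(1-q)(\cosh\delta-1)$, and

$$\operatorname{Var}S=2-vw+\Delta\delta-\delta^2+4(\cosh\delta-1)\big(pq+(1-p)(1-q)\big).\tag{3}$$

We have $\Delta\delta\le\delta^2/4$, and the last factor in (3) is at most $1$. This proves $\operatorname{Var}S\le4\cosh\delta-2$.

Now let $q=1/2$ and $|\delta|=|a|\le1$. Then $w=2\delta\coth(\delta/2)\in[4,4.33]$ and $vw\ge4\sigma'(1)>0.786$. Also $\Delta\delta\le\sigma(1)-\frac12<0.232$ and $2(\cosh\delta-1)-\delta^2<0.087$. The last factor in (3) equals $1/2$, so

$$\operatorname{Var}S\le2-0.786+0.232+0.087<1.54 .\qquad\blacksquare$$

### A.2 Theorem 1: Finite Termination of `DPO-Seq`

Under Condition 3, $\nabla b=\beta\psi$ and $\delta=\beta\psi^\top(\theta^\star-\theta)$. By Lemma 1 and (1), $\nabla\mathcal L(\theta)=\beta^2\Sigma(\theta-\theta^\star)$. Therefore

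$$\theta^{(K)}-\theta^\star=\prod_{j=1}^K\left(I-\frac{\Sigma}{\lambda_j}\right)(\theta^{(0)}-\theta^\star).$$

The product is the orthogonal projection onto $\ker\Sigma$. Every $\psi(e)$ is orthogonal to this kernel, so $D(\theta^{(K)})=0$. This proves (b).

For (a), shift $\theta$ by $\log\pi_{\rm ref}$. The tabular class is then log-linear with $\phi(y)=\mathbb 1_y$ and $\theta^\star=r/\beta$. Here $\Sigma=AI-\mathbf 1\mathbf 1^\top$, where $\mathbf 1$ is the all-ones vector. Its range is $\mathbf 1^\perp$ and its only positive eigenvalue is $A$. Part (b) gives $D(\theta^{(1)})=0$, after which the gradient vanishes. $\blacksquare$

### A.3 Theorem 2: Construction of the Log-Linear Lower Bound

Take prompts $x_1,\dots,x_d$ and two responses $y,y'$. With $\mathbb 1_0:=0$, set

$$\phi(x_i,y)=\psi_i:=\mathbb 1_i-\mathbb 1_{i-1},\qquad\phi(x_i,y')=0,\qquad\theta^\star=\mathbf 1/\beta,\qquad r=\beta\phi^\top\theta^\star .$$

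Then $r(x_1,y)=1$ and all other rewards are $0$. The $\psi_i$ form a basis, so Condition 3 holds for any positive $\mu$. With $\theta_0:=0$, the error on prompt $i$ is

$$\delta_i=r(x_i,y)-\beta(\theta_i-\theta_{i-1}).$$

Suppose $\theta^{(t)}$ is supported on the first $t$ coordinates, as holds for $\theta^{(0)}=0$. Then $\delta_i=0$, and hence $\Delta_i=0$, for all $i\ge t+2$. By (1), the gradient lies in the span of $\psi_1,\dots,\psi_{t+1}$ whatever the weights are. So $\theta^{(t+1)}$ is supported on the first $t+1$ coordinates.

For $T<d$, it follows that

$$\sum_{i=1}^{T+1}\delta_i=1-\beta\theta^{(T)}_{T+1}=1 .$$

One of these $T+1$ terms is at least $1/(T+1)$. $\blacksquare$

### A.4 Theorem 3: Order $k+1$ of `DPO-Taylor-k`

Independence of the labels gives

$$w\Delta=Q_k(p):=\sum_{i=1}^k\frac1i\left(\frac{(-1)^{i-1}}{q^i}+\frac1{(1-q)^i}\right)(p-q)^i .$$

This quantity changes sign when the pair is reversed. Let $R=\delta-w\Delta$, with $R(y,y)=0$. Under Condition 1, an update adds $\frac1A\sum_z(\delta-R)(y,z)$ to $\beta\theta_y$. Since $\delta(y,z)-\delta(y',z)=\delta(y,y')$,

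$$\delta(y,y';\theta^{(t+1)})=\frac1A\sum_z\big(R(y,z)-R(y',z)\big),\qquad\text{so}\qquad D(\theta^{(t+1)})\le2\max|R| .\tag{4}$$

Summing two geometric series gives

$$\frac1{m(1-m)}-Q_k'(m)=\frac1m\left(\frac{q-m}q\right)^k+\frac1{1-m}\left(\frac{m-q}{1-q}\right)^k .$$

Integrate from $q$ to $p$ and substitute $m=\sigma(b+h)$:

$$R=\int_0^\delta\left[(1-m)\left(\frac{q-m}q\right)^k+m\left(\frac{m-q}{1-q}\right)^k\right]dh .$$

The integrand has absolute value at most $\kappa^k$, where $\kappa=|m-q|/\min(q,1-q)$.

**Local bound.** Suppose $D(\theta^{(t)})\le1/6$. Then $|h|\le1/6$ and $|b+h|\le7/6$. Applying (2) with $m$ in place of $p$,

$$\kappa\le\sigma(7/6)\,(e^{|h|}-1)\le0.77\cdot1.1\,|h|\le|h| .$$

By (4), $D(\theta^{(t+1)})\le\frac2{k+1}D(\theta^{(t)})^{k+1}\le D(\theta^{(t)})^{k+1}$.

**First step.** Under Condition 2, initially $q=1/2$ and $|\delta|\le1$, so $\kappa\le|h|/2$. By (4),

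$$D(\theta^{(1)})\le\frac{2^{1-k}}{k+1}.$$

This equals $1/6<0.56^3$ for $k=2$, and is at most $2^{-(k+1)}$ for $k\ge3$. In both cases it is at most $\min(1/6,\,0.56^{k+1})$. Iterating the local bound gives the stated rate.

**Signs for $k=2$.** The two values of $q(1-q)W$ are $\frac{4q-1}{2q}$ and $\frac{3-4q}{2(1-q)}$. Both are nonnegative when $|b|\le\log3$. At $t=0$ we have $b=0$ and $W=4$. At $t=1$,

$$|b(y,y')|=\frac4A\left|\sum_z\big(\sigma(r(y)-r(z))-\sigma(r(y')-r(z))\big)\right|\le1 .$$

For $t\ge2$, we have $|b|\le1+6^{-3}<\log3$. $\blacksquare$

### A.5 Theorem 4: Lower Bound of $k$-Label Rules

**(a)** Fix $\theta$ and write $r=\hat r_\theta+\varepsilon$. The expectation of a function of $k$ independent $\mathrm{Ber}(p)$ labels is a polynomial in $p$ of degree at most $k$. Hence

$$\beta(\theta_y^+-\theta_y)=\sum_{z\ne y}f_{yz}(\varepsilon_y-\varepsilon_z),\qquad f_{yz}(h)=P_{yz}\big(\sigma(b(y,z)+h)\big),$$

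where $\deg P_{yz}\le k$ and $f_{zy}(-h)=-f_{yz}(h)$. The new error is the analytic function

$$\delta(y,y';\theta^+)=\varepsilon_y-\varepsilon_{y'}-2f_{yy'}(\varepsilon_y-\varepsilon_{y'})-\sum_{z\ne y,y'}\big(f_{yz}(\varepsilon_y-\varepsilon_z)-f_{y'z}(\varepsilon_{y'}-\varepsilon_z)\big).\tag{5}$$

Suppose the limit superior is zero. Since $D(\theta)\le2\|\varepsilon\|_\infty$, expression (5) is $o(\|\varepsilon\|^{k+1})$ on the dense set where $D(\theta)>0$, and hence everywhere by continuity. All its Taylor terms of degree at most $k+1$ therefore vanish.

Write $f_{yz}(h)=\sum_jc_{yz,j}h^j$ near $0$. For $2\le j\le k+1$, the monomial $\varepsilon_y^{j-1}\varepsilon_{y'}$ arises in (5) only from $f_{yy'}$, with coefficient $2jc_{yy',j}$. Thus $c_{yy',j}=0$ for all pairs and all such $j$.

The linear part of (5) also vanishes, so some pair has $c_1\ne0$. For that pair,

$$P(p)=c_0+c_1\big(\sigma^{-1}(p)-\sigma^{-1}(q)\big)+O(|p-q|^{k+2}).$$

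Comparing coefficients of $(p-q)^{k+1}$ gives

$$0=\frac{c_1}{k+1}\left(\frac{(-1)^k}{q^{k+1}}+\frac1{(1-q)^{k+1}}\right).$$

This forces $q=1/2$, which contradicts the distinctness of the values $\hat r_\theta(y)$.

**(b)** Take $r=c\,\mathbb 1_y$. Every preference probability is $\sigma(c)$, $1-\sigma(c)$ or $1/2$. So for $y'\ne y$, the new gap $b(y,y';\theta^+)$ is a polynomial in $\sigma(c)$. It is a bounded analytic function of $c\in\mathbb R$, and therefore cannot equal $c$ throughout $[0,1]$. $\blacksquare$

### A.6 Theorem 5: Finite Termination of `DPO-Probe`

In the tabular case, for $y\ne y_0$ the first update gives

$$\beta\big(\theta_y^{(1)}-\theta_y^{(0)}\big)=\sigma(r(y)-r(y_0))-\tfrac12 .$$

Thus $\tilde r=r-r(y_0)$, and the second step uses the true secant multiplicities. It coincides with a step of exact `DPO-Seq` from $\theta^{(1)}$, so Theorem 1(a) applies.

Under Condition 3, choose pairs $e_1,\dots,e_s$ in the support of $\mu$ whose vectors $\psi(e_j)$ form a basis of the range of $\Sigma$. Take a first step with $\eta_0=1/\beta$, with $w(e_j)=1/\mu(e_j)$, and with $w=0$ elsewhere. Then

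$$\theta^{(1)}-\theta^{(0)}=\sum_{j=1}^s\Delta(e_j;\theta^{(0)})\,\psi(e_j).$$

Linear independence determines each $\Delta(e_j;\theta^{(0)})$, and hence each $a(e_j)$. Since $a(e)$ is linear in $\psi(e)$, all reward gaps are determined. The sampler can now use the secant multiplicities, and Theorem 1(b) gives termination in $K\le d$ further steps. $\blacksquare$

## B Proofs for Empirical DPO

### B.1 Theorem 6: Additive Noise

**(a)** By Theorem 1(a), the exact part of each update has zero error. The noise adds $-\xi^{(t)}$ to $\beta\theta$. Therefore $\delta(y,y';\theta^{(t+1)})=\xi^{(t)}_y-\xi^{(t)}_{y'}$, which has $L^2$ norm at most $2\nu$.

**(b)** Let $h=\eta\beta^2A\in(0,2]$. The implicit reward gap evolves as

$$b_{t+1}=F(b_t)-h\big(\xi_1^{(t)}-\xi_2^{(t)}\big),\qquad F(b)=b+4h\big(\sigma(c)-\sigma(b)\big),\qquad b_0=0 .$$

Since $F'=1-4h\sigma'\in[-1,1]$, the map $F$ is $1$-Lipschitz. Let $\bar b_t$ be the noiseless iterates. Minkowski's inequality and induction give $\|b_T-\bar b_T\|_{L^2}\le4\nu T$.

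For each $t$, the function $c\mapsto\bar b_t-c$ is analytic on $\mathbb R$. It is not identically zero, because $|\bar b_t|\le4ht$. Exclude its zeros for every $t$, together with the solutions of $4h\sigma'(c)=1$. This removes countably many values of $c$.

For any remaining $c$, the sequence $|\bar b_t-c|$ is positive and nonincreasing. Its successive ratios tend to $1$ if its limit is positive, and to $|F'(c)|>0$ otherwise. These ratios therefore have a positive infimum $\gamma$. Hence $|\bar b_T-c|\ge c\gamma^T$, and the triangle inequality gives the stated bound.

Finally, error at most $C\nu$ requires $c\gamma^T\le(C+4T)\nu$. As $\nu\to0$, this forces $T=\Omega(\log(1/\nu))$. $\blacksquare$

### B.2 Theorem 7: Sampled Labels

**Upper bound.** Initially $q=1/2$ and $|a|\le1$ for every pair, so Lemma 1 gives the bound on the number of labels. Let $\chi(y,z)$ be the average of $S-\delta$ over the $n$ runs on $(y,z)$, extended by $\chi(z,y)=-\chi(y,z)$ and $\chi(y,y)=0$. These variables are centered, are independent across unordered pairs, and have variance at most $1.54/n$. As in (4),

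$$\delta(y,y';\theta^{(1)})=-\frac1A\sum_z\big(\chi(y,z)-\chi(y',z)\big).$$

In the sum, the pair $\{y,y'\}$ has coefficient $2$, and $2(A-2)$ other pairs have coefficient $\pm1$. Hence

$$\mathbb E\,\delta(y,y';\theta^{(1)})^2\le\frac{4+2(A-2)}{A^2}\cdot\frac{1.54}n=\frac{3.08}{nA}\le\frac{6.7(A-1)}L .$$

**Lower bound.** In this proof, $\pi$ denotes the numerical constant. Let $M$ be the orthogonal projection onto $\mathbf 1^\perp$. Draw $r$ from the density $\lambda(r)=\prod_y2\sin^2(\pi r_y)$ on $[0,1]^A$. The coordinates of $\nabla\log\lambda$ are independent and centered, each with variance $4\pi^2$. Therefore

$$\mathbb E\|M\nabla\log\lambda\|^2=4\pi^2(A-1).$$

Put $\tilde r=\hat r_{\hat\theta}$. We may assume $\mathbb E\|M(\tilde r-r)\|^2<\infty$, since otherwise there is nothing to prove.

Fix the algorithm's internal randomness and a terminal transcript $\tau$. The output $\tilde r$ is then fixed. The probability $P_r(\tau)$ is a finite product of sigmoids, with score

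$$s=\nabla_r\log P_r(\tau)=\sum_i(Z_i-p_i)(\mathbb 1_{y_i}-\mathbb 1_{y_i'}).$$

Given $r$, the summands are martingale differences whose squared norms have conditional mean at most $1/2$. The expected number of summands is at most $L$. Thus $\mathbb E[s\mid r]=0$ and $\mathbb E\|s\|^2\le L/2$.

Since $\lambda$ vanishes on the boundary, integration by parts gives

$$\int\big\langle M(\tilde r-r),\nabla_r(\lambda P_r(\tau))\big\rangle\,dr=(A-1)\int\lambda P_r(\tau)\,dr .$$

Sum over transcripts and average over the internal randomness. The second-moment bounds justify exchanging these operations with the integral. Using $Ms=s$, we obtain

$$A-1=\mathbb E\big\langle M(\tilde r-r),\ M\nabla\log\lambda+s\big\rangle .$$

The two terms in the second argument are orthogonal in $L^2$, so Cauchy–Schwarz yields

$$\mathbb E\|M(\tilde r-r)\|^2\ge\frac{(A-1)^2}{L/2+4\pi^2(A-1)} .$$

The average of $\delta(y,y';\hat\theta)^2$ over unordered pairs equals $2\|M(\tilde r-r)\|^2/(A-1)$. The claim follows because $8\pi^2<80$. $\blacksquare$

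## C Proof for General Policies

We prove Theorem 8. Lemma 1 and (1) give $\nabla\mathcal L=-\sum_e\mu(e)\,\delta\,\nabla b$. Since $\nabla\delta=-\nabla b$, this is the first identity.

For the second, fix $x$ and put $f(y)=r(x,y)-\hat r_\theta(x,y)$ and $g(y)=\nabla\log\pi_\theta(y|x)$. Under $y\sim\pi_\theta(\cdot|x)$ we have $\mathbb E\,g(y)=0$. Differentiating the RLHF objective therefore gives

$$\nabla V=\mathbb E_{x,y}[f(y)g(y)]-\beta\,\mathbb E_{x,y}[g(y)]=\mathbb E_{x,y}[f(y)g(y)] .$$

For independent $y,y'\sim\pi_\theta(\cdot|x)$, the cross terms in the next expression vanish for the same reason:

$$\nabla\mathcal L=-\beta\,\mathbb E\big[(f(y)-f(y'))(g(y)-g(y'))\big]=-2\beta\,\mathbb E[f(y)g(y)]=-2\beta\,\nabla V .\qquad\blacksquare$$
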